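# A short complexity proof for a class of full-NT step feasible interior point methods in semidefinite optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the complexity theorem of L. Guerra (*RAIRO-Oper. Res.* **56** (2022) 3955–3971) for the full Nesterov–Todd (NT) step method in semidefinite optimization generated by $\psi(t)=t^p$, $p\ge 2$. The theorem states that, from a feasible start with $X^0=Z^0=I$, the update parameter $\theta=1/(2p^4\sqrt n)$ gives a duality gap of at most $\epsilon$ within $O(p^4\sqrt n\log(n/\epsilon))$ iterations. Our proof uses elementary scalar inequalities and one exact formula for the eigenvalues after a step. It covers every real $p\ge2$ and every starting point admitted by the original algorithm. It also allows $\theta=1/(30(p-1)\sqrt n)$, for which the factor $p^4$ becomes $p$.

**Mathematics Subject Classification.** 90C51, 90C22.

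**Keywords.** Semidefinite optimization, full Nesterov–Todd step, algebraic equivalent transformation, Schur triangularization, iteration bound.

## 1. Introduction

In semidefinite optimization (SDO), a linear objective is minimized over the positive semidefinite matrices that satisfy given linear equations. Full-step interior point methods solve such problems without any line search. They are developed in [13] for linear optimization (LO) and in [4] for SDO.

Many search directions for these methods come from an algebraic equivalent transformation (AET) of the centering equation by a function $\psi$. In 2003, Darvay [1] used $\psi(t)=\sqrt t$ for LO, and Wang and Bai [14] carried this choice over to SDO. The function $t-\sqrt t$ was treated in [3]. In 2018, Darvay and Takács [2] introduced a second kind of AET with $\psi(t)=t^2$, which Kheirfam and Nasrollahi [10] generalized to $\psi(t)=t^p$, $p\geq2$. In 2022, Guerra [6] transferred this family to SDO and gave the bound $O(p^4\sqrt n\log(n/\epsilon))$. More recently, whole classes of AETs have been analyzed for linear complementarity problems in vector variables [8, 11].

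To our knowledge, [6] contains the only proof for this family in SDO with general $p$. It follows the established scheme of [4, 14]. The product of the new iterates is split into a symmetric and a skew-symmetric part, and feasibility is obtained by following a determinant along the step. Then come a bound on the smallest eigenvalue, a quadratic convergence lemma, and an analysis of the barrier update through the monotonicity of several auxiliary functions.

We replace this scheme by two observations.

1. After scaling, the new iterates are $W+H$ and $W-H$. Here $\|H\|_F$ is the proximity measure, and $W$ arises from a scalar Newton step for a convex increasing function with root $1$. Hence $W\succeq I$, and feasibility is immediate.
2. For a suitable orthonormal basis $q_1,\dots,q_n$, the eigenvalues of $(W+H)(W-H)$ are exactly $\|Wq_i\|^2-\|Hq_i\|^2$. The step and the barrier update can therefore be estimated together, one eigenvalue at a time.

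No lemma of [6] or [4] is used. Some ingredients are borrowed. Working with the sum and difference of the scaled directions is standard [1, 6, 14], and for the direction of [1, 14] one has exactly $W=I$. Triangularization is a classical way of comparing the eigenvalues of a matrix with its symmetric part; see [5, 7]. Our contribution is the short route through these facts and the improved dependence on $p$.

Section 2 recalls the problem. Section 3 describes the directions and proves the scalar inequalities, and Section 4 states the algorithm. The complexity theorem is proved in Section 5, and Section 6 concludes.

We write $\mathbb S^n$ for the real symmetric matrices of order $n$, with inner product $A\bullet B=\operatorname{Tr}(AB)$, Frobenius norm $\|\cdot\|_F$ and the usual orders $\succeq$ and $\succ$. The Euclidean norm of a vector is $\|\cdot\|$, so $\|A\|_F^2=\sum_i\|Aq_i\|^2$ for every orthonormal basis $(q_i)$. For $V\in\mathbb S^n$, the matrix $f(V)$ is obtained by applying $f$ to the eigenvalues in a spectral decomposition of $V$. Similarity of matrices is denoted by $\sim$. In $O$-bounds containing $\log(n/\epsilon)$, we take $\epsilon\le n/2$ so that the logarithm is bounded away from zero.

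## 2. The central path

Let $b\in\mathbb R^m$ and $C\in\mathbb S^n$, and let $A_1,\dots,A_m\in\mathbb S^n$ be linearly independent. We consider the pair

$$(\mathcal P)\qquad \min\{C\bullet X:\ A_i\bullet X=b_i,\ i=1,\dots,m,\ X\succeq0\},$$

$$(\mathcal D)\qquad \max\Big\{b^\top y:\ \sum_{i=1}^m y_iA_i+Z=C,\ Z\succeq0\Big\}.$$

A feasible triple $(X,y,Z)$ has duality gap $C\bullet X-b^\top y=X\bullet Z$. It is *strictly feasible* if $X,Z\succ0$, and we assume that such a triple exists. The *central path* consists of the strictly feasible triples with $XZ=\mu I$ for some $\mu>0$.

## 3. The class of search directions

Fix a real number $p\ge2$ and put $\kappa=2^{-1/p}$. Let $(X,y,Z)$ be strictly feasible and let $\mu>0$. The NT scaling matrix [12]

$$P=X^{1/2}(X^{1/2}ZX^{1/2})^{-1/2}X^{1/2}$$

satisfies $PZP=X$. With $D=P^{1/2}$ we may thus define

$$V=\frac1{\sqrt\mu}D^{-1}XD^{-1}=\frac1{\sqrt\mu}DZD\succ0,\qquad\text{so that}\quad V^2\sim \frac{XZ}{\mu}. \tag{1}$$

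For $\psi(t)=t^p$, the AET of [2, 10] writes the centering equation $V=I$ as $V^{2p}=V^p$. The Newton correction for the scalar function $g(t)=t^{2p}-t^p$ is

$$d(t)=\frac{g(t)}{g'(t)}=\frac{t\,(t^p-1)}{p\,(2t^p-1)},\qquad t>\kappa .$$

Suppose that $\lambda_{\min}(V)>\kappa$, and set $\bar A_i=DA_iD/\sqrt\mu$. The scaled directions $D_X,D_Z\in\mathbb S^n$ and the vector $\Delta y$ are defined by

$$\begin{cases}\bar A_i\bullet D_X=0,\quad i=1,\dots,m,\\ \sum_{i=1}^m\Delta y_i\bar A_i+D_Z=0,\\ D_X+D_Z=-2d(V),\end{cases}\tag{2}$$

and the proximity measure is

$$\delta=\delta(X,Z;\mu)=\|d(V)\|_F .$$

These are the definitions (9), (10) and (12) of [6], where $-2d(V)$ is called $P_V$.

System (2) decomposes $-2d(V)$ along the span of the $\bar A_i$ and its orthogonal complement. It therefore has a unique solution, and $D_X\bullet D_Z=0$. The full NT-step is

$$X_+=\sqrt\mu\,D(V+D_X)D,\qquad y_+=y+\Delta y,\qquad Z_+=\sqrt\mu\,D^{-1}(V+D_Z)D^{-1}. \tag{3}$$

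By (1) and the first two lines of (2), it preserves the linear constraints of $(\mathcal P)$ and $(\mathcal D)$.

The next lemma collects what we need about $d$ and about the error $r(t)=t-d(t)-1$ left by a scalar Newton step.

**Lemma 3.1.**

1. *If $t>\kappa$, then $0\le r(t)\le p^2d(t)^2$.*
2. *If $t>\kappa$ and $|d(t)|\le\frac1{6(p-1)}$, then $r(t)\le\frac34|d(t)|$.*
3. *If $t>0$ and $0\le1-t^2\le\frac1{2p}$, then $t>\kappa$ and $|d(t)|\le1-t^2$.*

*Proof.* Write $d=d(t)$, $r=r(t)$ and $s=t-1=d+r$.

(1) On $(\kappa,\infty)$ the function $g(t)=(t^p-\frac12)^2-\frac14$ is convex and $g'>0$. Hence $0=g(1)\ge g(t)-sg'(t)$, which says that $r\ge0$. Next, $t-2pd=t/(2t^p-1)>0$, so Bernoulli's inequality $t^p-1\ge ps$ gives

$$d=\frac{t^p-1}{p}\,(t-2pd)\ge s\,(1+s-2pd).$$

Thus $r\le 2pds-s^2\le p^2d^2$.

(2) Substitute $s=d+r$ in $r\le2pds-s^2$. Since $2p-1\le3(p-1)$, we get

$$r\le(2p-1)d^2+2(p-1)dr-r^2\le\tfrac12|d|+\tfrac13r ,$$

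and so $r\le\frac34|d|$.

(3) Bernoulli's inequality with exponent $p/2\geq1$ gives $0\le1-t^p\le\frac p2(1-t^2)\le\frac14$. Hence $2t^p-1\ge\frac12$, so $t>\kappa$ and $|d|\le\frac2p(1-t^p)\le1-t^2$. □

## 4. The algorithm

The method of [6] is the following.

> **Algorithm 4.1.**
>
> **Input:** an accuracy $\epsilon>0$; parameters $\theta,\tau\in(0,1)$; a strictly feasible $(X^0,y^0,Z^0)$ which, for $\mu^0=X^0\bullet Z^0/n$, satisfies $\lambda_{\min}(V^0)>\kappa$ and $\delta(X^0,Z^0;\mu^0)\le\tau$.
>
> Set $(X,y,Z,\mu):=(X^0,y^0,Z^0,\mu^0)$.
>
> **While** $X\bullet Z>\epsilon$:
> - solve (2) and replace $(X,y,Z)$ by the triple (3);
> - replace $\mu$ by $\mu_+=(1-\theta)\mu$.

The default parameters in [6] are

$$\tau=\frac1{2(p^2-p+1)},\qquad\theta=\frac1{2p^4\sqrt n}. \tag{4}$$

We analyze all parameters with

$$0<\tau\le\frac1{6(p-1)},\qquad0<\theta\le\frac{\tau}{5\sqrt n}. \tag{5}$$

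This range contains (4), because $2(p^2-p+1)-6(p-1)=2(p-2)^2\ge0$ and

$$5(p^2-p+1)\le(p^2+p-1)(p^2-p+1)=p^4-(p-1)^2\le p^4 .$$

Note that (5) implies $\tau\le\frac1{3p}\le\frac16$ and $\theta\le\frac1{30}$.

## 5. Analysis of the algorithm

Let $(X,y,Z)$ be strictly feasible, let $\mu>0$, and suppose that $\lambda_{\min}(V)>\kappa$. Put

$$R=r(V),\qquad W=V-d(V)=I+R,\qquad H=\tfrac12(D_X-D_Z).$$

Then

$$V+D_X=W+H,\qquad V+D_Z=W-H,\qquad W\succeq I,\qquad\|H\|_F=\delta. \tag{6}$$

The first two relations follow from the last line of (2), and the third from Lemma 3.1(1). The fourth holds because $D_X\bullet D_Z=0$ gives $\|D_X-D_Z\|_F=\|D_X+D_Z\|_F$.

Our first lemma describes the outcome of a full step.

**Lemma 5.1.** *If $\delta<1$, then $(X_+,y_+,Z_+)$ is strictly feasible, and there is an orthonormal basis $q_1,\dots,q_n$ of $\mathbb R^n$ such that the eigenvalues of $X_+Z_+/\mu$ are*

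$$\|Wq_i\|^2-\|Hq_i\|^2,\qquad i=1,\dots,n. \tag{7}$$

*Proof.* By (6), $W\pm H\succeq(1-\delta)I\succ0$. So (3) gives $X_+,Z_+\succ0$ and

$$X_+Z_+/\mu\sim M:=(W+H)(W-H).$$

Being a product of two positive definite matrices, $M$ has real eigenvalues. By Schur's theorem, a real matrix with real eigenvalues is triangular in some orthonormal basis $(q_i)$ of $\mathbb R^n$ [7, Theorem 2.3.1]. The eigenvalues of $M$ are then the diagonal entries

$$q_i^\top Mq_i=(Wq_i+Hq_i)^\top(Wq_i-Hq_i)=\|Wq_i\|^2-\|Hq_i\|^2 .\qquad\square$$

The second lemma treats a whole iteration, including the update of $\mu$. Let $V_+$ denote the matrix (1) formed from $X_+$, $Z_+$ and $\mu_+=(1-\theta)\mu$.

**Lemma 5.2.** *If (5) holds and $\delta\le\tau$, then*

$$X_+\bullet Z_+\le\mu\,(n+2p^2\tau^2),\qquad\lambda_{\min}(V_+)>\kappa,\qquad\delta(X_+,Z_+;\mu_+)<\tau .$$

*Proof.* Every eigenvalue $t$ of $V$ satisfies $|d(t)|\le\delta\le\tau$. Parts (1) and (2) of Lemma 3.1 therefore give $\operatorname{Tr}R\le p^2\delta^2$ and $\|R\|_F\le\frac34\delta$. Summing (7), we obtain

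$$\frac{X_+\bullet Z_+}{\mu}=\|I+R\|_F^2-\delta^2=n+2\operatorname{Tr}R+\|R\|_F^2-\delta^2\le n+2p^2\tau^2 .$$

By (1) and (7), the eigenvalues $t_i>0$ of $V_+$ satisfy

$$(1-\theta)\,t_i^2=\|Wq_i\|^2-\|Hq_i\|^2,\qquad\text{where}\quad1\le\|Wq_i\|\le1+\|Rq_i\|.$$

If $t_i\ge1$, we use $r(t_i)\ge0$ and $(1-\theta)t_i\le\sqrt{1-\theta}\;t_i\le1+\|Rq_i\|$ to get

$$0\le d(t_i)\le t_i-1\le\frac{\|Rq_i\|+\theta}{1-\theta}.$$

If $t_i<1$, then $1-t_i^2\le\|Hq_i\|^2\le\tau^2\le\frac1{2p}$. Lemma 3.1(3) then gives $t_i>\kappa$ and

$$|d(t_i)|\le\|Hq_i\|^2 .$$

Hence $\lambda_{\min}(V_+)>\kappa$. Now square these bounds and add them. By the triangle inequality in $\mathbb R^n$ and $\sum_i\|Hq_i\|^4\le\delta^4$,

$$\delta(X_+,Z_+;\mu_+)^2\le\left(\frac{\|R\|_F+\theta\sqrt n}{1-\theta}\right)^2+\delta^4\le\left[\left(\frac{3/4+1/5}{29/30}\right)^2+\frac1{36}\right]\tau^2 .$$

The bracket equals $(57/58)^2+1/36$, which is less than $1$. □

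The iteration bound follows by induction.

**Theorem 5.3.** *Let $p\ge2$, let $\tau$ and $\theta$ satisfy (5), and let the starting point satisfy the input conditions of Algorithm 4.1, with $X^0\bullet Z^0>\epsilon$. Then the algorithm is well defined, and all its iterates are strictly feasible with $\delta\le\tau$. It stops with $X\bullet Z\le\epsilon$ after at most*

$$1+\left\lceil\frac1\theta\log\frac{\mu^0(n+2p^2\tau^2)}{\epsilon}\right\rceil \tag{8}$$

*iterations. In particular, for a feasible start with $X^0=Z^0=I$, the number of iterations is*

- *$O\big(p^4\sqrt n\log\frac n\epsilon\big)$ for the default parameters (4);*
- *$O\big(p\sqrt n\log\frac n\epsilon\big)$ for $\tau=\frac1{6(p-1)}$ and $\theta=\frac1{30(p-1)\sqrt n}$.*

*Proof.* By Lemmas 5.1 and 5.2, strict feasibility and the conditions $\lambda_{\min}(V)>\kappa$ and $\delta\le\tau$ pass from each iterate to the next. Step $k+1$ is taken with $\mu=(1-\theta)^k\mu^0$, so Lemma 5.2 gives

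$$X^{k+1}\bullet Z^{k+1}\le e^{-k\theta}\mu^0(n+2p^2\tau^2).$$

This proves (8). If $X^0=Z^0=I$, then $\mu^0=1$, $V^0=I$ and $\delta=0$, so the input conditions hold. Both parameter choices satisfy (5), and $2p^2\tau^2\le\frac29$. The two $O$-bounds now follow from (8). □

The first $O$-bound is Theorem 5.9 of [6]. The explicit estimate for general starting points, Lemma 5.8 of [6], follows as well. It concerns the same iterate $k+1$ and has $4p(p-1)\tau^2$ in place of our $2p^2\tau^2$, and $2p^2\le4p(p-1)$ for $p\ge2$. For the self-dual embedding that [6] invokes to obtain the identity as a starting point, see [4, 9].

**Remark 5.4.** For fixed $n$, the linear dependence on $p$ cannot be improved by any choice of $\theta$. Since $2pd(t)<t$ for $t>\kappa$, every step (3) satisfies

$$X_+\bullet Z_+=\mu\operatorname{Tr}\big(V^2-2Vd(V)\big)>\Big(1-\frac1p\Big)X\bullet Z .$$

As $-\log(1-\frac1p)\le\frac1{p-1}$, at least $(p-1)\log(X^0\bullet Z^0/\epsilon)$ steps are needed to reach the gap $\epsilon$.

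## 6. Conclusion

We have derived the complexity theorem of [6], with its original parameters and starting conditions, from one scalar lemma and the eigenvalue formula (7). The argument needs no continuation in the step length, no estimates for skew-symmetric matrices and no separate quadratic convergence lemma. With a larger update parameter, the same argument lowers the factor $p^4$ in the iteration bound to $p$.
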